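# A Characterization of Li's Entropy Dependence Measure by Additivity over Maxima

Claude

*Autonomous unpublished manuscript*

The coefficient of determination divides a sum of independent terms into shares that add up to one. We ask whether a rank-based dependence measure can do the same for any way of combining independent variables. We consider normalized measures that satisfy the data processing inequality, are continuous under increasing information, and have nonnegative interactions between independent predictors. Such a measure gives each of two independent uniform variables the share 1/2 of their maximum if and only if it is a weighted version of an entropy measure proposed by Li (2015b). Li's own weight is the only one for which the share of a continuous variable is its probability of being the larger. We then consider all continuous, symmetric, nondecreasing functions of two variables that are not constant on any open set. Only the increasing transforms of the maximum and the minimum admit a measure in our class whose shares add up to one for all independent inputs with a continuous output. The first result extends to componentwise maxima of random vectors with a continuous positive density on a cube.

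## 1. Introduction

Li (2015a, 2015b) adapted the axioms of Rényi (1959) to the dependence of a continuous random variable $Y$ on a group of random variables $X$. Put $V=F_Y(Y)$ and $h_v=P(V\le v\mid X)$. Li's main example is

$$\tau(X;Y)=6\int_0^1 \operatorname{Var}(h_v)\,dv. \tag{1}$$

It extends the measure of Dette, Siburg and Stoimenov (2013), and has become widely used through Chatterjee (2021) and Azadkia and Chatterjee (2021). Equation (39) of Li (2015b) records a second example, which has received little attention:

$$R_L(X;Y)=\int_0^1 \operatorname{Ent}(h_v)\,\frac{dv}{v},\qquad \operatorname{Ent}(h)=E[h\log h]-Eh\,\log Eh. \tag{2}$$

Li relates these measures to the coefficient of determination $R^2$ through self-equitability. Another property of $R^2$ is that the shares of independent summands add up to one. For (1), the shares of independent variables add up to at most one, and part of the total is usually lost. If $Y$ is the maximum of two independent uniform variables, each receives $2/5$. Is there any way of combining independent variables for which a rank-based measure loses nothing?

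The answer singles out (2). For independent continuous $Y_1,\dots,Y_n$ with maximum $Y$, we will see that

$$R_L(Y_i;Y)=P(Y_i=Y). \tag{3}$$

Our main results are converses within the class of *regular* measures, which is defined in Section 2 and contains (1) and (2). Theorem 4.1 shows that the single value $1/2$, for one of two independent uniform variables and their maximum, forces a regular measure to be (2) with some weight in place of $dv/v$. Property (3) then determines the weight. Theorem 5.3 shows that, among continuous symmetric nondecreasing rules that are not constant on any open set, only maxima and minima can be divided without loss for all input laws. We assume no integral form for the measure and no smoothness or associativity for the rule.

The closest earlier work is of three kinds. Gamboa, Klein and Lagnoux (2018) decompose (1) into main effects and interactions. Fissler and Pesenti (2022) and Borgonovo et al. (2025) study measures built from scoring functions or convex functionals, and the former observe that interactions can have either sign. Second, the link between tensorization and joint convexity of the Jensen gap is known for $\Phi$-entropies (Latała and Oleszkiewicz, 2000; Chafaï, 2004; Beigi and Gohari, 2016). We borrow this idea in Proposition 3.3. Third, entropies and divergences have been characterized by their behavior on all product distributions (Aczél, Forte and Ng, 1974; Wilming, Gallego and Eisert, 2017; Pomatto, Strack and Tamuz, 2023; Cruz, Calmon and Yu, 2026). Here the response is one real variable, and Theorem 4.1 assumes additivity at one distribution only. To our knowledge, neither the characterization of (2) nor the classification of rules has appeared before.

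Section 2 states the axioms and proves (3). Section 3 derives the basic properties of regular measures. Section 4 characterizes the entropy measures, and Section 5 classifies the rules. Section 6 treats a group of responses, and Section 7 concludes.

## 2. Axioms of regular dependence measures

A *predictor* is a random variable with values in a standard Borel space. A measure $R(X;Y)$ is *rank-based* if it depends only on the joint law of $(X,V)$. When $Y$ is understood we write $R(X)$, and $R(X_1,X_2)$ for the predictor $(X_1,X_2)$. The *interaction* of $X_1$ and $X_2$ given $W$ is

$$\Delta(X_1,X_2\mid W)=R(X_1,X_2,W)-R(X_1,W)-R(X_2,W)+R(W).$$

DEFINITION 2.1. A rank-based measure is *regular* if it satisfies the following conditions:

a) $0\le R\le1$, with $R=0$ if $X$ and $Y$ are independent and $R=1$ if $Y$ is a function of $X$;

b) $R(X')\le R(X)$ if $X'$ and $Y$ are conditionally independent given $X$;

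c) $R(X^{(k)})\to R(X)$ if $\sigma(X^{(k)})$ increases to $\sigma(X)$;

d) $\Delta(X_1,X_2\mid W)\ge0$ if $X_1,X_2,W$ are independent.

Condition a) is weaker than Li's conditions, which also require the converse implications. Condition b) is the data processing inequality. We call two predictors *equivalent* if it applies in both directions. Every predictor is equivalent to a continuous real one, by appending independent noise and applying a Borel isomorphism, so allowing general predictors costs nothing.

Conditions c) and d) are additions to Li's list. Condition c) says that finite precision suffices. Condition d) says that independent predictors never duplicate each other's contribution. It implies

$$R(X_1)+\dots+R(X_n)\le R(X_1,\dots,X_n)\le 1\quad\text{for independent }X_1,\dots,X_n. \tag{4}$$

If $Y$ is a function of independent $X_1,X_2$, we say that $R$ *splits* this model when $R(X_1)+R(X_2)=1$.

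For a probability measure $\beta$ on $(0,1)$, define

$$M_v(X;Y)=\frac{\operatorname{Ent}(h_v)}{v\log(1/v)},\qquad M_\beta=\int M_v\,\beta(dv). \tag{5}$$

Thus $R_L=M_\beta$ for $\beta(dv)=\log(1/v)\,dv$. Power weights also appear in the appendix of Li (2015a).

PROPOSITION 2.2. The measures $\tau$ and $M_\beta$ are regular. Moreover:

(i) If $Y$ is a function of independent $X_1,\dots,X_n$, then $\sum_iM_v(X_i)=1$ if and only if $\{V\le v\}$ is almost surely of the form $\bigcap_i\{X_i\in B_i\}$. In particular, $\sum_iM_\beta(X_i)=1$ when $Y=\max_i a_i(X_i)$.

(ii) Equation (3) holds.

(iii) If $\beta$ has full support, then $M_\beta=0$ only under independence, and $M_\beta=1$ only if $Y$ is a function of $X$.

PROOF: Conditions a) and b) follow from Jensen's inequality, and c) from martingale convergence. For $\tau$, condition d) follows from the orthogonality of the Hoeffding decomposition given $W$.

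Let $P^v=P(\cdot\mid V\le v)$ and let $D$ denote relative entropy. Then

$$\log(1/v)\,M_v(X)=D(P^v_X\,\|\,P_X).$$

For independent $X_1,X_2,W$, the interaction for $M_v$, multiplied by $\log(1/v)$, is therefore the conditional mutual information of $X_1$ and $X_2$ given $W$ under $P^v$. This proves d).

In (i), the same identity gives

$$\log(1/v)\Big(1-\sum_iM_v(X_i)\Big)=D\Big(P^v_{X_1,\dots,X_n}\,\Big\|\,\bigotimes_iP^v_{X_i}\Big).$$

This vanishes exactly when the density $1_{\{V\le v\}}/v$ factorizes, which proves (i).

For (ii), let $F_i$ be the distribution function of $Y_i$. At $v=F_Y(y)$ we have $D(P^v_{Y_i}\|P_{Y_i})=-\log F_i(y)$. Hence

$$R_L(Y_i;Y)=E[-\log F_i(Y)]=\int\frac{F_Y}{F_i}\,dF_i=\int\prod_{j\ne i}F_j\,dF_i=P(Y_i=Y).$$

In (iii), the two cases make $h_v$ constant, or $\{0,1\}$-valued, for a dense set of $v$. □

## 3. Basic properties of regular measures

In this section $R$ is regular and the law $\mu$ of $Y$ is fixed. We do not use the order of the real line.

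PROPOSITION 3.1. Let $X_1,X_2$ be conditionally independent given $W$. Then $\Delta(X_1,X_2\mid W)\ge0$. If equality holds and $X_i'$ is a function of $(X_i,W)$, then

$$\Delta(X_1',X_2'\mid W)=\Delta(X_1,X_2\mid W,X_1',X_2')=0.$$

PROOF: Code $X_i$ as a real variable and let $U_i$ be its randomized conditional probability transform given $W$, using independent randomizations. Then $U_1,U_2,W$ are independent. Replacing $X_i$ by $U_i$ replaces each predictor in $\Delta$ by an equivalent one, so d) gives the inequality. Next, $\Delta(X_1,X_2\mid W)$ equals

$$\Delta(X_1',X_2'\mid W)+\Delta(X_1,X_2'\mid W,X_1')+\Delta(X_1',X_2\mid W,X_2')+\Delta(X_1,X_2\mid W,X_1',X_2').$$

All four terms are nonnegative by the first part. □

Appending independent noise to $X_1$ and $X_2$ does not change $\Delta$. So the conclusion $\Delta(X_1',X_2'\mid W)=0$ also holds for independently randomized functions.

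For a signed measure $\gamma\ll\mu$, let $\|\gamma\|$ be the essential supremum of $|d\gamma/d\mu|$. We use three sets:

- $\mathcal D$ consists of the probability measures with $\|\nu\|<\infty$;
- $\mathcal D^\circ$ consists of those whose density is also bounded away from zero;
- $\mathcal T$ consists of the signed measures of total mass zero with $\|\gamma\|<\infty$.

A sequence converges *boundedly* if its densities are uniformly bounded and converge almost everywhere.

A finite predictor gives a decomposition $\mu=\sum_ip_i\nu_i$, where $\nu_i\in\mathcal D$ are the conditional laws of $Y$. Every such decomposition arises in this way. We call $\Phi:\mathcal D\to\mathbb R$ a *potential* of $R$ if

$$R(X)=\sum_ip_i\Phi(\nu_i)\quad\text{for every finite predictor}. \tag{6}$$

PROPOSITION 3.2. If $R$ splits a model in which $(X_1,Y)$ and $(X_2,Y)$ have the same law, then $R$ has a potential.

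PROOF: Let $J$ be uniform on $[0,1]$ and independent of the model. For $E\subset[0,1]$, let $X^E$ equal $X$ on $\{J\in E\}$ and a blank symbol otherwise. By b), $R(Y^E,J)=r(|E|)$ for some function $r$ with $r(0)=0$ and $r(1)=1$.

Take $E=[0,1/2]$, let $E'$ be its complement, and put $s=R(X_1^E,J)=R(X_2^E,J)=R(X_2^{E'},J)$. Since $\Delta(X_1,X_2\mid J)=0$, Proposition 3.1 gives

$$0=\Delta(X_1^E,X_2^{E'}\mid J)=\tfrac12-2s,\qquad 0=\Delta(X_1^E,X_2^{E}\mid J)=r(\tfrac12)-2s.$$

Thus $r(1/2)=1/2$.

For disjoint $E_0,E_1,E_2$, the predictors $Y^{E_1}$ and $Y^{E_2}$ are conditionally independent given $(Y^{E_0},J)$, because at least one of them is blank. Hence $r(p+2q)-2r(p+q)+r(p)\ge0$. Being bounded, $r$ is convex, and therefore $r(p)=p$. It follows that $\Delta(Y^{E_1},Y^{E_2}\mid J)=0$.

Now let $X$ be any randomized function of $(Y,J)$. By Proposition 3.1, the set function $E\mapsto R(X^E,J)$ is finitely additive. If $(X,Y)$ is independent of $J$, it is bounded and depends only on $|E|$, so it equals $|E|R(X)$. Consequently, if $J$ selects the predictor $X_{(j)}$ with probability $q_j$, the resulting value of $R$ is $\sum_jq_jR(X_{(j)})$.

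By b), the value of a finite predictor depends only on $\sum_ip_i\delta_{\nu_i}$. We have just shown that it is affine on the convex set of these measures. They all have mass one, so the value extends to a linear functional on the finitely supported signed measures on $\mathcal D$. Let $\Phi(\nu)$ be the value of this functional at $\delta_\nu$. □

For the rest of the section, assume that $R$ has a potential. For $\nu\in\mathcal D$ and $\gamma\in\mathcal T$ with $|\gamma|\le\nu$, put

$$\Gamma(\nu,\gamma)=\Phi(\nu+\gamma)+\Phi(\nu-\gamma)-2\Phi(\nu).$$

PROPOSITION 3.3. The potential is convex and $\Gamma$ is jointly convex. Moreover:

(i) $\Phi$ is $C^2$ on every finite-dimensional affine slice of $\mathcal D^\circ$. Its Hessian $Q_\nu$ is a positive semidefinite form on $\mathcal T$, and $Q_\nu(\gamma,\gamma)$ is jointly convex in $(\nu,\gamma)$.

(ii) $Q_\nu\le Q_\mu/c$ if $\nu\ge c\mu$, and $Q_\mu(\gamma,\gamma)\le\Gamma(\mu,\gamma)\le2$ if $\|\gamma\|<1$.

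(iii) $Q_\mu(\gamma_k,\gamma_k)\to0$ if $\gamma_k\to0$ boundedly.

(iv) We may normalize $\Phi$ so that it and its derivative vanish at $\mu$. It is then continuous on $\mathcal D$ under bounded convergence.

PROOF: Any $\nu\in\mathcal D$ occurs as a conditional law with probability $c=1/\|\nu\|$. Refining that outcome cannot decrease $R$, so $\Phi$ is convex.

Let $(\nu,\gamma)=\sum_jq_j(\nu_j,\gamma_j)$ be a convex combination. Take independent variables: a fair sign $X_1$, an index $X_2$ with law $(q_j)$, and $W\in\{0,1\}$ with $P(W=1)=c$. Give $Y$ the law $\nu_j\pm\gamma_j$ at $(\pm,j,1)$, and the law $(\mu-c\nu)/(1-c)$ when $W=0$. Then

$$0\le\Delta(X_1,X_2\mid W)=\frac c2\Big(\sum_jq_j\Gamma(\nu_j,\gamma_j)-\Gamma(\nu,\gamma)\Big), \tag{7}$$

so $\Gamma$ is jointly convex.

(i) On a finite-dimensional slice, the convex functions $\nu\mapsto\Gamma(\nu,t\gamma)/t^2$ converge as distributions to $\partial_\gamma^2\Phi$. A distribution with positive semidefinite Hessian is a convex function (Dudley, 1977), so this limit is continuous. By polarization all second derivatives are continuous, and $\Phi$ is $C^2$. Joint convexity passes to the pointwise limit $Q_\nu(\gamma,\gamma)=\lim_{t\to0}\Gamma(\nu,t\gamma)/t^2$.

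(ii) For $c'<c$, write $(\nu,\gamma)=c'(\mu,\gamma/c')+(1-c')(\nu',0)$ with $\nu'\in\mathcal D^\circ$. Convexity gives the first bound as $c'\uparrow c$. By Jensen's inequality,

$$\Gamma(\mu,\gamma)=\int_{-1}^1(1-|t|)\,Q_{\mu+t\gamma}(\gamma,\gamma)\,dt\ge Q_\mu(\gamma,\gamma).$$

Also $\Gamma(\mu,\gamma)/2\le1$, since it is the value of a binary predictor.

(iii) We may assume $\|\gamma_k\|\le1/2$. Let $s_k=\sup_{j\ge k}|d\gamma_j/d\mu|$, which decreases to zero, and let $c_k=\int s_k\,d\mu$. We may assume $c_k>0$. With $J$ uniform and independent of $Y$, let $Z_k$ be the list of $k$ entries whose $j$th entry is $Y$ if $J>s_j(Y)$ and blank otherwise. By c), $R(Z_k)\to1$.

The completely blank list has probability $c_k$ and conditional law $\nu_k=s_k\mu/c_k$. In any finite coarsening of $Z_k$ that retains this outcome, we can divide it into two halves with laws $\nu_k\pm\gamma_k/c_k$. This raises $R$ by $c_k\Gamma(\nu_k,\gamma_k/c_k)/2$. Using c) again, together with the convexity of $\Gamma$,

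$$Q_\mu(\gamma_k,\gamma_k)\le\Gamma(\mu,\gamma_k)\le c_k\Gamma(\nu_k,\gamma_k/c_k)\le2\big(1-R(Z_k)\big)\to0.$$

(iv) We have $\Phi(\mu)=0$, and subtracting $D\Phi_\mu(\nu-\mu)$ preserves (6). Let $\|\nu\|\le K$, $\gamma=\nu-\mu$, $\nu_t=\mu+t\gamma$ and $\varphi(t)=\Phi(\nu_t)$. By (ii), $0\le\varphi''(t)\le2K^2/(1-t)$. So $\varphi(t)$ converges as $t\uparrow1$, uniformly in $\nu$. The limit is $\varphi(1)$, because

$$0\le\varphi(1)+\varphi(1-2\varepsilon)-2\varphi(1-\varepsilon)=\Gamma(\nu_{1-\varepsilon},\varepsilon\gamma)\le2\varepsilon\,\Gamma(\nu_{1/2},\gamma/2).$$

It therefore suffices to prove continuity on each convex set $\{\eta:\eta\ge c\mu,\ \|\eta\|\le K\}$. On this set, (ii) and the Cauchy–Schwarz inequality give

$$|D\Phi_\eta(\gamma')|\le\int_0^1|Q_{\mu+s(\eta-\mu)}(\eta-\mu,\gamma')|\,ds\le\frac{\sqrt2K}{c}\,Q_\mu(\gamma',\gamma')^{1/2}.$$

Now apply (iii). □

We use this normalization from now on. By (ii) and (iii), each functional $Q_\nu(\gamma,\cdot)$ is continuous under bounded convergence.

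The next proposition is the main tool. Let $Y=f(X_1,X_2)$ with independent $X_i\sim\pi_i$. For signed measures $\alpha,\eta$ with bounded densities relative to $\pi_1,\pi_2$, write $\alpha\circ\eta=f_*(\alpha\otimes\eta)$. Its density relative to $\mu$ is

$$E\Big[\frac{d\alpha}{d\pi_1}(X_1)\,\frac{d\eta}{d\pi_2}(X_2)\,\Big|\,Y\Big],$$

so $\circ$ respects bounded convergence. Let $\mathcal E_i$ be the laws whose density relative to $\pi_i$ is bounded above and away from zero.

PROPOSITION 3.4. Suppose that $R$ splits this model. Let $\alpha\in\mathcal E_1$, and let $\phi,\phi'$ have mass zero and bounded densities relative to $\pi_1$. Then

$$L_\alpha(\phi,\gamma):=Q_{\alpha\circ\eta}(\phi\circ\eta,\gamma),\qquad\gamma\in\mathcal T, \tag{8}$$

does not depend on $\eta\in\mathcal E_2$. For every signed $\eta$ with bounded density relative to $\pi_2$,

$$L_\alpha(\phi,\phi'\circ\eta)=L_\alpha(\phi',\phi\circ\eta), \tag{9}$$

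and $L_\alpha(\phi,\phi\circ\eta)\ge0$ if $\eta\ge0$.

PROOF: Let $\eta_1,\eta_2\in\mathcal E_2$, and let $t,c>0$ be small. Randomize $X_1$ into $X_1'\in\{+,-,0\}$ and $X_2$ into $X_2'\in\{1,2,0\}$ so that

$$P(X_1'=\pm,\,X_1\in\cdot)=\tfrac c2(\alpha\pm t\phi),\qquad P(X_2'=j,\,X_2\in\cdot)=\tfrac c2\eta_j\quad(j=1,2).$$

Put $W_i=1\{X_i'\ne0\}$. Two applications of Proposition 3.1 give $\Delta(X_1',X_2'\mid W_1,W_2)=0$. When this is evaluated by (6), only the event $W_1=W_2=1$ contributes.

Write $\nu_j=\alpha\circ\eta_j$ and $\gamma_j=\phi\circ\eta_j$, with averages $\bar\nu$ and $\bar\gamma$. As in (7), we obtain

$$\tfrac12\Gamma(\nu_1,t\gamma_1)+\tfrac12\Gamma(\nu_2,t\gamma_2)=\Gamma(\bar\nu,t\bar\gamma).$$

Divide by $t^2$ and let $t\to0$. This gives equality at $s=0$ in the convexity inequality

$$\tfrac12Q_{\nu_1}(\gamma_1+s\gamma,\gamma_1+s\gamma)+\tfrac12Q_{\nu_2}(\gamma_2-s\gamma,\gamma_2-s\gamma)\ge Q_{\bar\nu}(\bar\gamma,\bar\gamma).$$

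The derivative of the left side at $s=0$ must vanish, so $Q_{\nu_1}(\gamma_1,\gamma)=Q_{\nu_2}(\gamma_2,\gamma)$.

For $\eta\in\mathcal E_2$, we now have $L_\alpha(\phi,\phi'\circ\eta)=Q_{\alpha\circ\eta}(\phi\circ\eta,\phi'\circ\eta)$, which is symmetric and positive semidefinite. The left side is linear in $\eta$. Since $\mathcal E_2$ spans the measures with bounded density, (9) follows. For $\eta\ge0$, use $\eta+\varepsilon\pi_2$ and let $\varepsilon\to0$. □

## 4. Characterization of the entropy measures

THEOREM 4.1. Let $U_1,U_2$ be independent and uniform on $(0,1)$. A regular measure satisfies

$$R\big(U_1;\max(U_1,U_2)\big)=\tfrac12$$

if and only if $R=M_\beta$ for a probability measure $\beta$ on $(0,1)$.

PROOF: Proposition 2.2 gives one direction. For the other, $R$ has a potential by Proposition 3.2, and Proposition 3.4 applies with $\pi_1=\pi_2=\pi$ and $\mathcal E_1=\mathcal E_2=\mathcal E$.

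Identify a signed measure with its distribution function, so that $\circ$ becomes the pointwise product. Let $F_0$ correspond to $\pi$ and $H_0=F_0^2$ to $\mu$. Put $\Omega=(0,1)$. A *test function* is the distribution function of a measure of mass zero with a smooth compactly supported density. Here these are the functions in $C_c^\infty(\Omega)$. The corresponding measures have bounded densities relative to both $\pi$ and $\mu$.

*Step 1: the form $L_F$ is given by a measure.* The idea comes from the theory of positive definite functions on semigroups (Berg, Christensen and Ressel, 1984). Fix $F\in\mathcal E$. For test functions, (9) reads

$$L_F(u,wg)=L_F(w,ug).$$

Define $\Lambda_F(g)=L_F(w,g)$, where $w$ is any test function equal to one on the support of $g$. For two such choices,

$$L_F(w,g)=L_F(w,w'g)=L_F(w',wg)=L_F(w',g).$$

So $\Lambda_F$ is well defined and linear. Also $L_F(u,g)=L_F(u,wg)=L_F(w,ug)=\Lambda_F(ug)$.

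Given $u$, choose a probability law $G$ with bounded density relative to $\pi$, located below the support of $u$. Then $uG=u$, and hence $\Lambda_F(u^2)=L_F(u,uG)\ge0$. For $g\ge0$, apply this to $u=w\sqrt{g+\varepsilon}$ and let $\varepsilon\to0$ to obtain $\Lambda_F(g)\ge0$. By the Riesz theorem there is a Radon measure $\rho_F$ on $\Omega$ with

$$L_F(u,g)=\int ug\,d\rho_F.$$

*Step 2: one measure serves for all $F$.* Any $G\in\mathcal E$ is a bounded limit, relative to $\pi$, of measures $G_k$ with smooth compactly supported densities. Then $wG_k$ is a test function and $G_k\to G$ uniformly. Therefore

$$L_F(u,wG)=\int uwG\,d\rho_F. \tag{10}$$

By (8), the number $Q_{FG}(uG,wF)$ equals both $L_F(u,wF)$ and $L_G(w,uG)$. Hence $F\rho_F=G\rho_G$. Call this common measure $\kappa$.

*Step 3: integration.* Let $u,w$ be test functions such that $F_t=F_0+tu$ and $G_t=F_0+tw$ lie in $\mathcal E$ for $0\le t\le1$. Put $H_t=F_tG_t$, so that $\dot H_t=uG_t+wF_t$. By (8) and (10),

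$$Q_{H_t}(\dot H_t,\dot H_s)=\int\Big(\frac u{F_t}+\frac w{G_t}\Big)\dot H_s\,d\kappa=\int\frac{\dot H_t\dot H_s}{H_t}\,d\kappa.$$

The path lies in a finite-dimensional slice of $\mathcal D^\circ$, and the integrands are bounded with a common compact support. Thus

$$\Phi(H_1)=\int_0^1\!\!\int_0^sQ_{H_t}(\dot H_t,\dot H_s)\,dt\,ds=\Psi(H_1),$$

where

$$\Psi(H)=\int\Big(H\log\frac H{H_0}-H+H_0\Big)\,d\kappa. \tag{11}$$

*Step 4: extension to all predictors.* Let $\mathcal C\subset\mathcal D$ contain the laws $H_1$ of Step 3 and be closed under bounded convergence. We claim that $\mathcal C=\mathcal D$.

By truncation and mollification, every law with bounded density relative to $\pi$ is a bounded limit of laws $F_0+u\in\mathcal E$. So $\mathcal C$ contains $FG$ for any two laws with bounded densities relative to $\pi$. Taking $G$ below the support of $F$, it contains every compactly supported law with a bounded Lebesgue density. Every element of $\mathcal D$ is a bounded limit of these, which proves the claim.

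The integrand in (11) is nonnegative. By Fatou's lemma and the continuity of $\Phi$, the set $\{\Psi\le\Phi\}$ is closed, so it equals $\mathcal D$. For every finite predictor, (6) now gives

$$\int\operatorname{Ent}\big(P(Y\le y\mid X)\big)\,\kappa(dy)\le R(X)\le1. \tag{12}$$

Letting $X$ increase to $Y$ shows that $\int H_0\log(1/H_0)\,d\kappa\le1$.

If $\|H\|\le K$, then $|H-H_0|\le K\min(H_0,1-H_0)$. The integrand in (11) is then at most

$$\frac{(H-H_0)^2}{H_0}\le2K^2H_0\log\frac1{H_0}.$$

So $\Psi$ is continuous by dominated convergence, and the claim gives $\Psi=\Phi$ on $\mathcal D$. The first inequality in (12) is therefore an equality for finite predictors, and by c) for all predictors.

Let $\beta$ be the image of $H_0\log(1/H_0)\,\kappa$ under $y\mapsto H_0(y)$. Then $R=M_\beta$, and taking $X=Y$ shows that $\beta$ has mass one. □

COROLLARY 4.2. Li's measure $R_L$ is the only regular measure such that

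$$R\big(Y_1;\max(Y_1,Y_2)\big)=P(Y_1>Y_2)$$

for all independent continuous $Y_1,Y_2$.

PROOF: $R_L$ has this property by (3). Any regular measure with this property equals some $M_\beta$, by Theorem 4.1. For $u\in C_c^\infty(0,1)$ and small $\varepsilon>0$, let $Y_1,Y_2$ have distribution functions $\sqrt y\,e^{\pm\varepsilon u(y)}$ on $(0,1)$. Their maximum is uniform, and

$$M_\beta(Y_1)=\frac12-\varepsilon\int\frac{u(v)}{\log(1/v)}\,\beta(dv).$$

This must equal $R_L(Y_1)=\frac12-\varepsilon\int u\,dv$. Hence $\beta(dv)=\log(1/v)\,dv$. □

Condition d) cannot be weakened to (4) in Theorem 4.1. For $v\ne v'$, the measure $\min(M_v,M_{v'})$ satisfies a)–c) and (4), and it splits the maximum of two uniform variables. It is not an $M_\beta$, because it is not affine under a random choice between the predictors $1\{V\le v\}$ and $1\{V\le v'\}$.

## 5. Classification of additive rules

DEFINITION 5.1. A *rule* is a continuous symmetric function $f:\mathbb R^2\to\mathbb R$ that is nondecreasing in each argument and not constant on any nonempty open set. A measure is *additive over $f$* if it splits $Y=f(X_1,X_2)$ for all independent real $X_1,X_2$ for which $Y$ is continuous.

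Examples of rules are the sum, the maximum, $\log(e^x+e^t)$, and the nonsmooth function $\max(\min(x,t+1),\min(x+1,t))$. The inputs in the definition may have atoms.

The obstruction to additivity comes from the following models. Divide $(0,1)$ into intervals $I_1,\dots,I_k$, and let $A_j$ be the increasing affine map of $(0,1)$ onto $I_j$. Let $U$ be uniform and let $N$ be independent of $U$, with $P(N=j)=|I_j|$. We call $V=A_N(U)$ a *block model* with $k$ blocks and inputs $N,U$. Its response has the uniform law $\lambda$.

PROPOSITION 5.2. No regular measure with a potential splits all block models with at most seven blocks.

PROOF: Suppose that one does, and write $Q=Q_\lambda$. By continuity under bounded convergence and the Radon–Nikodym theorem, each $\gamma\in\mathcal T$ has a function $\xi_\gamma\in L^1(0,1)$ with $Q(\gamma,\gamma')=\int\xi_\gamma\,d\gamma'$ for all $\gamma'\in\mathcal T$.

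Any three disjoint intervals $I_1,I_2,I_3$, in any order, are blocks of such a model. Let $\lambda_j$ be the uniform law on $I_j$. Fix $\psi\in\mathcal T$ and put $\psi_j=(A_j)_*\psi$. Apply (9) with first input $N$, with $\alpha$ the law of $N$, and with $\phi=\delta_1-\delta_3$, $\phi'=\delta_2-\delta_3$ and $\eta=\psi$. After rearranging,

$$Q(\lambda_1-\lambda_3,\psi_2)-Q(\lambda_2-\lambda_3,\psi_1)=Q(\lambda_1-\lambda_2,\psi_3). \tag{13}$$

Fix $I_1$ and $I_2$. The left side is $\int\xi_{\psi_1-\psi_2}\,d\lambda_3$ plus a constant independent of $I_3$. The right side tends to zero when $I_3$ shrinks to a Lebesgue point of $\xi_{\lambda_1-\lambda_2}$, because $\psi$ has mass zero and bounded density. Thus $\xi_{\psi_1-\psi_2}$ is almost everywhere constant outside $I_1\cup I_2$. Consequently $Q(\psi_1,\gamma)=Q(\psi_2,\gamma)$ for every $\gamma\in\mathcal T$ vanishing on $I_1\cup I_2$.

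Suppose that $\gamma$ vanishes on $I_1$ and on some further interval. Shrinking $I_2$ inside that interval to a Lebesgue point of $\xi_\gamma$ gives $Q(\psi_1,\gamma)=0$. The further interval can be removed by bounded approximation. Since $\psi$ was arbitrary, for $\gamma,\gamma'\in\mathcal T$ we have

$$Q(\gamma',\gamma)=0\quad\text{if }\gamma'\text{ is carried by an interval on which }\gamma\text{ vanishes}. \tag{14}$$

Now let $\gamma$ have density $1_I-1_{I'}$, where $I,I'$ are disjoint intervals of equal length and $I$ lies to the left. Cut each into $2^n$ equal parts. Pair the $i$th part from the left in $I$ with the $i$th part from the right in $I'$, and let $\gamma_i$ be the restriction of $\gamma$ to this pair. The pairs are nested, so the $\gamma_i$ are $Q$-orthogonal by (14).

For $l=1,\dots,n$, put $\gamma^{(l)}=\sum_i\pm\gamma_i$, with the sign given by the $l$th binary digit of $i-1$. By orthogonality,

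$$Q(\gamma^{(l)},\gamma^{(l)})=Q(\gamma,\gamma).$$

Let $X_l$ be the density of $\gamma^{(l)}$ evaluated at $V$ when $V\in I\cup I'$, and a fresh independent fair sign otherwise. Then $X_1,\dots,X_n$ are independent fair signs, and $X_l$ gives the conditional laws $\lambda\pm\gamma^{(l)}$. By Proposition 3.3,

$$R(X_l)=\tfrac12\Gamma(\lambda,\gamma^{(l)})\ge\tfrac12\Gamma(\lambda,\gamma^{(l)}/2)\ge\tfrac18Q(\gamma,\gamma).$$

Inequality (4) gives $nQ(\gamma,\gamma)\le8$ for every $n$, so $Q(\gamma,\gamma)=0$.

The span of these $\gamma$ contains the dyadic step densities of mass zero, which are dense in $\mathcal T$ under bounded convergence. Hence $Q=0$. By Proposition 3.3(ii) and (iv), $\Phi=0$. Then c) gives $R(Y)=0$, contrary to a). □

THEOREM 5.3. A regular measure $R$ is additive over a rule $f$ if and only if one of the following holds, for a continuous strictly increasing $d$ and a probability measure $\beta$ on $(0,1)$:

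(i) $f(x,t)=d(\max(x,t))$ and $R(X;Y)=M_\beta(X;Y)$;

(ii) $f(x,t)=d(\min(x,t))$ and $R(X;Y)=M_\beta(X;-Y)$.

PROOF: Both cases are additive by Proposition 2.2. Conversely, suppose that $R$ is additive over $f$. Put $d(x)=f(x,x)$, which is strictly increasing because $f$ is constant on no square.

The horizontal sections of a level set of $f$ are intervals with pairwise disjoint interiors, since otherwise the level set would contain a rectangle. Only countably many of them are nondegenerate. So independent continuous inputs give a continuous output. Taking identically distributed inputs, Proposition 3.2 shows that $R$ has a potential.

*Step 1: points of strict increase.* Let $S$ be the Borel set of $(x,t)$ such that $f(x',t)\ne f(x,t)$ for all $x'\ne x$. We claim that

$$(x,t)\in S\ \text{ or }\ (t,x)\in S\qquad\text{for almost every }(x,t). \tag{15}$$

For each $t$, the maximal intervals of constancy of $f(\cdot,t)$ have countably many endpoints. Outside a null set, failure of (15) therefore implies

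$$f(x-\varepsilon,t)=f(x,t)=f(x,t+\varepsilon)$$

for some $\varepsilon>0$. Then $f$ is constant on $[x-\varepsilon,x]\times[t,t+\varepsilon]$, which is excluded.

Let $S_x=\{t:(x,t)\in S\}$. Call $y$ a *value at $x$* if, for every neighborhood $O$ of $y$, the set $\{t\in S_x:f(x,t)\in O\}$ has positive Lebesgue measure. For almost every $t\in S_x$, the number $f(x,t)$ is a value at $x$.

*Step 2: many values produce block models.* Suppose that there are at least $k$ values at each $x$ in a set of positive measure. By Fubini's theorem, there are $t_1,\dots,t_k$ and a set $E$ of positive measure such that

$$(x,t_j)\in S\ \text{ for all }j,\qquad f(x,t_1)<\dots<f(x,t_k),\qquad x\in E.$$

Each $f(\cdot,t_j)$ is strictly increasing on $E$. After shrinking $E$, their ranges lie in disjoint intervals, in increasing order.

Let $X_1$ be uniform on $E$ and let $X_2=t_N$. Then $Y$ is continuous and $V=A_N(U)$, where $U=F_{X_1}(X_1)$ is equivalent to $X_1$. The law of $N$ is arbitrary. Thus $R$ splits all block models with at most $k$ blocks. By Proposition 5.2, there are at most six values at almost every $x$.

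*Step 3: the rule near the diagonal.* Since the values are finite in number, any set of positive measure contains a compact set $E$ of positive measure such that, for some $\varepsilon>0$:

- no $x\in E$ has a value $y$ with $0<|y-d(x)|\le\varepsilon$;
- the oscillation of $f$ on $E\times E$ is less than $\varepsilon$.

It follows that $f(x,t)=d(x)$ for almost every $(x,t)\in S\cap E^2$. By (15), $S\cap E^2$ has positive measure. As the starting set was arbitrary,

$$d(x)\text{ is a value at }x\text{ for almost every }x. \tag{16}$$

Replace $E$ by the support of Lebesgue measure on $E$. By (15) and continuity, $f(x,t)\in\{d(x),d(t)\}$ everywhere on $E^2$. Call a pair of distinct points a *max pair* or a *min pair* according to which occurs. The type is locally constant.

We use the argument of Galvin's (1968) partition theorem. If some nonempty relatively open subset of $E$ has only max pairs, put an atomless law on it. Otherwise every such subset contains a min pair. It then contains two smaller relatively open sets, with disjoint closures, between which all pairs are min pairs. Repeating this gives a Cantor set with only min pairs, and we put an atomless law on that set.

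With two independent inputs from the chosen law, $Y$ is $d(\max(X_1,X_2))$ or $d(\min(X_1,X_2))$. By Theorem 4.1 and reflection, $R$ is $M_\beta(X;Y)$ or $M_\beta(X;-Y)$ for some $\beta$.

*Step 4: the rule everywhere.* Consider the block model with blocks $(0,p)$ and $(p,1)$. For $p<v<1$, the event $\{V\le v\}$ is not a product event in $(N,U)$. By Proposition 2.2(i), $M_\beta$ splits this model only if $\beta((p,1))=0$. This cannot hold for every $p\in(0,1)$, and the same applies to the reflected measure.

Step 2 with $k=2$ now shows that there is at most one value at almost every $x$. By (16), it is $d(x)$. Hence $f(x,t)\in\{d(x),d(t)\}$ almost everywhere by (15), and everywhere by continuity. The half-plane $\{x>t\}$ is connected and $d(x)\ne d(t)$ on it. So $f$ is $d\circ\max$ or $d\circ\min$, and Theorem 4.1 gives the corresponding form of $R$. □

In particular, no regular measure is additive over sums. It matters here that all input laws are allowed. The correlation ratio of the normal score of $Y$ is regular, and it splits a sum of independent Gaussian variables.

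## 6. Further extension

Li (2015b, Section 6) also considers a group of responses $\mathbf Y=(Y_1,\dots,Y_m)$. Related coefficients are studied by Ansari and Fuchs (2022) and Huang, Li and Wang (2025). For a fixed law $\mu$ of $\mathbf Y$, conditions a)–d) make sense without change, and Section 3 applies.

Let $\mathbf X_1,\mathbf X_2$ be independent with a common continuous positive density on $(0,1)^m$, and let $\mathbf Y$ be their componentwise maximum. Write $H_0$ for its distribution function, and put $\Omega=(0,1]^m\setminus\{(1,\dots,1)\}$.

THEOREM 6.1. A measure satisfying a)–d) for this response law has $R(\mathbf X_1;\mathbf Y)=1/2$ if and only if, for a probability measure $\beta$ on $\Omega$,

$$R(X;\mathbf Y)=\int_\Omega\frac{\operatorname{Ent}\big(P(\mathbf Y\le\mathbf y\mid X)\big)}{H_0(\mathbf y)\log\big(1/H_0(\mathbf y)\big)}\,\beta(d\mathbf y). \tag{17}$$

PROOF: The event $\{\mathbf Y\le\mathbf y\}$ is a product event, so the proof of Proposition 2.2 shows that (17) satisfies a)–d) and splits the model.

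For the converse, $\circ$ is again the product of distribution functions. Define test functions as before, using densities of mass zero in $C_c^\infty((0,1)^m)$. They are exactly the smooth functions on $[0,1]^m$ that vanish near the faces $y_i=0$, do not depend on $y_i$ near the face $y_i=1$, and vanish at $(1,\dots,1)$.

These functions form an algebra. It contains a cutoff for every compact subset of $\Omega$, and is uniformly dense in $C_c(\Omega)$ with control of supports. It is stable under multiplication by distribution functions of smooth compactly supported densities, and it contains $w\sqrt{g+\varepsilon}$ whenever it contains $w$ and $g\ge0$.

The density of $\mu$ is bounded away from zero on compact subsets of the open cube, so test functions correspond to elements of $\mathcal T$. Finally, $0<H_0<1$ on $\Omega$, and a law concentrated near the origin lies below any given compact subset of $\Omega$. These are the only facts about the interval used in Steps 1–4 of Theorem 4.1. Those steps give (17) with $\beta=H_0\log(1/H_0)\,\kappa$. □

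Li's entropy form for groups corresponds to the weight $\log(1/H_0)\,d\mu$. Its total mass is $-\int_0^1\log t\,dK_C(t)$, where $K_C$ is the Kendall distribution function of $\mathbf Y$. When this mass is finite, dividing by it gives a member of (17).

## 7. Conclusion

Among regular rank-based measures, the weighted versions of Li's entropy measure are exactly those that divide the maximum of two independent uniform variables into halves. The original measure is the only one whose shares of a maximum of continuous variables are the probabilities of attaining it. Among the rules of Definition 5.1, additivity for all input laws is possible only for maxima and minima, up to an increasing transformation. The first characterization also holds for componentwise maxima under the density assumption of Section 6.

We have not classified the individual models, with fixed input laws, that some regular measure can split. We have also considered population quantities only. Estimating $R_L$ with good rates would turn (3) into a practical way of attributing a maximum to its sources.
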